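# Impulse Noise Removal in Tight Frames: Exact Recovery and a Low-Degree Barrier at Square-Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Impulse noise is commonly removed by first detecting the corrupted pixels and then recovering them as missing data. We study the cost of detection when each of $N$ pixels is corrupted independently with probability $r$ and the image has $s$ nonzero tight frame coefficients. For $r<1/3$, arbitrary impulse values, and frames of polynomial size with entries of order $N^{-1/2}$ up to logarithms, we give a two-phase iteration whose convergence factor depends only on $r$. It recovers all such images up to $s=N/\mathrm{polylog}\,N$, and a step takes time $\exp((1+s^2/N)\,\mathrm{polylog}\,N)$. For $s\approx N^{1/2+\varepsilon}$, $0<\varepsilon<1/4$, we construct a random basis and image that no polynomial of degree $N^{\varepsilon/3}$ in the basis separates from pure noise, whatever its dependence on the data. This is evidence, though not a proof, that polynomial-time recovery of all sparse images ends near $s=\sqrt N$. Finally, in any tight frame, one linear program exactly recovers, with high probability, an image satisfying a local sparsity condition and a sign condition. This holds for $r<1/2$ with arbitrary impulse values, and for $r<1$ with independent values of known law.

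## 1 Introduction

Impulse noise replaces some pixels of an image by unrelated values. Let $f$ be an image on a domain $\Omega$ of $N$ pixels, and let $g$ agree with $f$ outside an unknown random set $\mathcal N\subset\Omega$. The task is to find $f$ from $g$. Two-phase methods [9] and variational methods with an $\ell_1$ data term [14, 24] are the standard tools.

Cai, Chan, Shen and Shen [7] obtained a convergence factor for a tight framelet algorithm that fills in a *known* set of pixels. For random-valued impulses they alternate it with a median-type detector. They observe that such impulses are harder to detect than salt-pepper noise, and their analysis does not cover the alternation. Later error estimates [8] also take the missing set as given. This leaves a basic question: how much is lost by not knowing $\mathcal N$?

When $\mathcal N$ is known and the basis has entries of order $N^{-1/2}$, $\ell_1$ minimization recovers all images with $N/\mathrm{polylog}\,N$ nonzero coefficients [6, 25]. When it is unknown, Li [21] and Nguyen and Tran [23] reach this sparsity by assuming that the coefficients have random signs. See also [11] for Fourier-sparse functions.

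In this paper we treat all sign patterns, and find that the loss is one of computing time. For $r<1/3$ and frames with small entries, we give a family of detectors under which the alternation converges linearly. The family runs from polynomial time at $s\approx\sqrt N$ to exponential time at $s\approx N$, up to logarithms. We then prove a lower bound for low-degree tests that begins at the same exponent $1/2$. We also show that a linear program passes this exponent for favorable signs. That result allows coherent and redundant frames, and covers the random-valued noise of [7] at every level $r<1$.

Several ingredients come from earlier work. Alternating trimming with regression is studied in [3], and with spectral constraints on the trimmed set in [10]. Certifying a restricted isometry through small submatrices is due to [18], and its cost $\exp(\tilde O(s^2/N))$ is studied in [13]. Thresholding to an enlarged sparsity follows [16], and our corrected data term is in the spirit of [22]. For the low-degree method, see [19]. Related computational gaps are known for corrupted covariates [5], ill-conditioned designs [17] and low-rank matrices [12]. Here the design is orthonormal, and only the data are corrupted, at random.

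Section 2 fixes the notation and the noise models. The two algorithms are given in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Tight Frames and Impulse Noise

Let $\mathcal A$ be a real $K\times N$ matrix, $K\ge N\ge4$, with nonzero rows $a_j$. It is a *tight frame* if $\mathcal A^*\mathcal A=I$. Then $\|\mathcal Af\|=\|f\|$, $\|\mathcal A^*b\|\le\|b\|$ and $\|a_j\|\le1$. For $S\subset\{1,\dots,K\}$, put
$$\gamma=\max_{j,x}a_j(x)^2,\qquad \kappa(S)=\max_{x\in\Omega}\sum_{j\in S}a_j(x)^2 .$$
Since $\sum_ja_j(x)^2=1$, we have $\gamma\ge1/K$, and $\kappa(S)$ is the largest local fraction of coefficients that lie in $S$. It is the quantity governing least squares on a known support, see [1]. We write $\sigma_s(f)$ for the Euclidean norm of $\mathcal Af$ after its $s$ largest entries in modulus are removed. The image $f$ is *$s$-sparse* if $\sigma_s(f)=0$.

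Each pixel belongs to $\mathcal N$ independently with probability $r$, the *noise level*. We use two models for the values of $g$ on $\mathcal N$.

- **(A)** They are arbitrary, and may depend on $\mathcal N$, $f$ and everything else.
- **(R)** They are independent draws from a known law $\nu$, and the noise is independent of $f$.

With grey levels scaled to $[0,1]$, the random-valued noise of [7] is (R) with $\nu$ uniform. Salt-pepper noise is (R) with $\nu$ supported on $\{0,1\}$. The symbols $C,C_i,c_i$ denote positive absolute constants, and products of vectors are taken entrywise.

## 3 Algorithms for Removing Impulse Noise

The scheme of [7] labels noise candidates, replaces them by the current estimate, and soft-thresholds the frame coefficients. We keep this structure but change the detector.

A *label* is a vector $w\in[0,1]^\Omega$, where $w(x)=1$ means that the pixel is rejected. The true label $1_{\mathcal N}$ removes about the fraction $r$ of the energy of any short combination of frame elements. We admit only labels with this property.

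Fix an integer $D$ with $1\le D\le K/2$. For each set of $2D$ indices, take a $1/4$-net, of at most $9^{2D}$ points, of the unit vectors in $\mathbb R^K$ supported there. Let $\mathcal V_D$ be the union of the nets. With $\theta=C_1\sqrt{\gamma D}\log^2K$, define
$$\mathcal W_D=\Big\{w\in[0,1]^\Omega:\ \Big|\sum_x(w(x)-r)(\mathcal A^*v)(x)^2\Big|\le\theta\ \text{ for all }v\in\mathcal V_D\Big\}.$$
This polytope contains $w\equiv r$. For $s'<K$, let $\mathcal T_{s'}$ be the soft thresholding operator
$$(\mathcal T_{s'}y)_j=\operatorname{sgn}(y_j)\max(|y_j|-u,0),$$
where $u$ is the $(s'+1)$-st largest of the numbers $|y_j|$.

**Algorithm 1 (Two-Phase Iteration).** *Let $r<1/3$, $\beta=1-3r$, $s'=\lceil(2+8\beta^{-2})s\rceil$ and $f^0=0$. For $k=0,1,\dots$:*

1. *Choose $w^k\in\mathcal W_D$ minimizing $\sum_x(1-w(x))(g(x)-f^k(x))^2$.*
2. *Set $f^{k+1}=\mathcal A^*\mathcal T_{s'}\mathcal A\big(f^k+\tfrac\beta2(1-w^k)(g-f^k)\big)$.*

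Step 1 is a linear program of size $K^{O(D)}$.

The second algorithm has no detector, and it also allows missing pixels. Suppose that $g$ is observed only on a set $\Lambda$, which contains each pixel with probability $p\in(0,1]$, independently of the other pixels and of $\mathcal N$. In (R), $\Lambda$ is also independent of $f$ and of the impulse values. Put $\Psi(v)=\int\operatorname{sgn}(v-y)\,d\nu(y)$, and define a data term $\ell$ and a margin $\Delta$ by
$$\begin{aligned}
\ell(u,v)&=|u-v|,&\Delta&=1-2r&&\text{in (A), } r<1/2,\\
\ell(u,v)&=(1-r)|u-v|-r\Psi(v)u,&\Delta&=(1-r)^2&&\text{in (R), } r<1.
\end{aligned}$$
The linear term removes the bias of the impulses without destroying convexity.

**Algorithm 2 (Variational Recovery).** *Given weights $\mu_j\ge0$, return a minimizer $\hat f$ of*
$$J(u)=\frac1p\sum_{x\in\Lambda}\ell(u(x),g(x))+\sum_j\mu_j|\langle u,a_j\rangle| .$$

This is a linear program of polynomial size.

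## 4 Analysis of Algorithms 1 and 2

We first obtain the convergence factor of Algorithm 1. We then study the minimizers of $J$, and lastly examine the role of the signs.

### 4.1 Convergence

We need three lemmas, concerning the thresholding, the labels and the update.

**Lemma 4.1.** *If $\alpha$ has at most $s$ nonzero entries and $2s<s'<K$, then for all $y$,*
$$\|\mathcal T_{s'}y-\alpha\|^2\le\Big(1+\frac s{s'-2s}\Big)\|y-\alpha\|^2 .$$

**Proof:** Let $z=y-\alpha$, and let $u$ be the threshold. On the support of $\alpha$, the error in entry $j$ is at most $|z_j|+u$. Elsewhere it is at most $|z_j|$. At least $s'-s$ indices outside the support have $|z_j|\ge u$, and there the squared error is $(|z_j|-u)^2\le z_j^2-u^2$. Hence the total squared error is at most
$$\|z\|^2+2u\sqrt s\,\|z\|-(s'-2s)u^2 .$$
Maximizing over $u$ gives the claim. □

**Lemma 4.2.** *If $C_1$ is large enough, then $1_{\mathcal N}\in\mathcal W_D$ with probability at least $1-1/K$. Moreover, if $w\in\mathcal W_D$ and $b$ has at most $n$ nonzero entries, then*
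$$\sum_xw(x)(\mathcal A^*b)(x)^2\le\big(r+2\theta\lceil n/D\rceil\big)\|b\|^2.\tag{4.1}$$

**Proof:** For a symmetric matrix $B$, let $[B]$ be the largest norm of a principal submatrix of order $2D$. We use the Rudelson–Vershynin inequality [25], in the form given in [15, Lemma 12.36]. It implies that if $y_1,\dots,y_K\in\mathbb R^K$ satisfy $\|y_i\|_\infty^2\le\gamma$ and $\sum y_iy_i^*\preceq I$, then for independent uniform signs $\epsilon_i$,
$$\mathbb E\Big[\sum_i\epsilon_iy_iy_i^*\Big]\le C\sqrt{\gamma D}\log^2K .$$

Let $y_x$ be the columns of $\mathcal A$, and put $B(w)=\sum_x(w(x)-r)y_xy_x^*$. Symmetrize, and apply the inequality to the columns with $x\in\mathcal N$, padded by zero vectors. This gives $\mathbb E[B(1_{\mathcal N})]\le2C\sqrt{\gamma D}\log^2K$.

The map $w\mapsto[B(w)]$ is convex. It is $\sqrt{2D\gamma}$-Lipschitz, because a unit vector $v$ with at most $2D$ nonzero entries satisfies
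$$\|(\mathcal A^*v)^2\|\le\|\mathcal A^*v\|_\infty\le\sqrt{2D\gamma}.$$
A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [4, Theorem 6.10]. Taking $t^2=2\log K$ proves the first claim.

For $w\in\mathcal W_D$, the net property gives $[B(w)]\le2\theta$. Split $b$ into $\lceil n/D\rceil$ disjointly supported pieces $b_i$, each with at most $D$ nonzero entries. Then
$$|b^*B(w)b|\le2\theta\Big(\sum_i\|b_i\|\Big)^2\le2\theta\lceil n/D\rceil\|b\|^2,$$
which yields (4.1). □

**Lemma 4.3.** *Let $z=h$ outside $\mathcal N$, and let $w$ be a label with $\sum_\Omega(1-w)z^2\le\sum_{\Omega\setminus\mathcal N}z^2$. Suppose that $\rho<1/3$ and*
$$\|h\|\le E,\qquad\sum_\Omega wh^2\le\rho E^2,\qquad\sum_{\mathcal N}h^2\le\rho E^2 .$$
*Then $\|h-\lambda(1-w)z\|^2\le(1-\lambda^2)E^2$, where $\lambda=1-3\rho$.*

**Proof:** Put $d=(1-w)z$. The assumption on $w$ gives $\|d\|\le\|h\|$ and
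$$\sum_{\mathcal N}(1-w)z^2\le\sum_{\Omega\setminus\mathcal N}wh^2\le\rho E^2 .$$
By the Cauchy–Schwarz inequality,
$$\langle d,h\rangle=\|h\|^2-\sum_{\mathcal N}h^2-\sum_{\Omega\setminus\mathcal N}wh^2+\sum_{\mathcal N}(1-w)zh\ge\|h\|^2-3\rho E^2 .$$
Therefore $\|h-\lambda d\|^2\le(1-\lambda)^2\|h\|^2+2\lambda(1-\lambda)E^2\le(1-\lambda^2)E^2$. □

**Theorem 4.4.** *Let $\mathcal A$ be a tight frame, $r<1/3$ and $\beta=1-3r$. Suppose that*
$$1\le D\le s\le\frac{c_1\beta^3}{\log^2K}\sqrt{\frac D\gamma}.\tag{4.2}$$
*With probability at least $1-1/K$ over $\mathcal N$, the following holds for all $f,e,g$ such that $g=f+e$ outside $\mathcal N$. The iterates of Algorithm 1 satisfy*
$$\|f^k-f\|\le(1-\beta^2/8)^{k/2}\|f\|+81\beta^{-2}\big(\sigma_s(f)+\|e\|\big).$$
*In particular, they converge linearly to $f$ when $f$ is $s$-sparse and $e=0$.*

**Proof:** Assume that $1_{\mathcal N}\in\mathcal W_D$, and put $n=s+s'\le12s/\beta^2$. For small $c_1$, (4.2) and $\gamma\ge1/K$ give $n<K$ and
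$$2\theta\lceil n/D\rceil\le\frac{48\theta s}{\beta^2D}\le\frac\beta6 .$$
Set $\rho=r+\beta/6$. Then $\rho\ge1/6$ and $1-3\rho=\beta/2$.

Let $\alpha$ retain the $s$ largest entries of $\mathcal Af$, and put $t=\mathcal Af-\alpha$ and $\tau=\|t\|+\|e\|$. Write $f^k=\mathcal A^*\alpha^k$, where $\alpha^0=0$ and the later $\alpha^k$ are the thresholded vectors. Let $E_k=\|\alpha^k-\alpha\|$. Outside $\mathcal N$, the residual $z=g-f^k$ equals
$$h=f+e-f^k=\mathcal A^*(\alpha-\alpha^k)+\mathcal A^*t+e .$$

With $E=E_k+3\tau$, we have $\|h\|\le E$. By (4.1), every $w\in\mathcal W_D$ satisfies
$$\|\sqrt w\,h\|\le\sqrt\rho\,E_k+\tau\le\sqrt\rho\,E .$$
This applies to $w^k$ and to $1_{\mathcal N}$. Since $1_{\mathcal N}$ is feasible in Step 1, the label $w^k$ meets all the assumptions of Lemma 4.3.

The vector $y$ that is thresholded in Step 2 satisfies
$$y-\alpha=t+\mathcal Ae-\mathcal A\big(h-\tfrac\beta2(1-w^k)z\big).$$
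Lemmas 4.1 and 4.3 now give
$$E_{k+1}\le\sqrt{1+\beta^2/8}\,\Big(\tau+\sqrt{1-\beta^2/4}\,(E_k+3\tau)\Big)\le\sqrt{1-\beta^2/8}\,E_k+5\tau .$$
Iterate this bound, using $E_0\le\|f\|$ and $1-\sqrt{1-\beta^2/8}\ge\beta^2/16$. The result follows from $\|f^k-f\|\le E_k+\tau$. □

Suppose that $r$ is fixed, $K\le N^{O(1)}$ and $\gamma\le\mathrm{polylog}(N)/N$. Then $D=1$ reaches $s=\sqrt N/\mathrm{polylog}\,N$ in polynomial time, and $D=s$ reaches $s=N/\mathrm{polylog}\,N$. Thus, up to logarithms, the data determine the image at the same sparsity as when $\mathcal N$ is known. In between, $D\le(1+s^2/N)\,\mathrm{polylog}\,N$ suffices.

### 4.2 Minimization

Now $\mathcal A$ is any tight frame. Fix $\eta\in(0,1)$, and put
$$q=\log\frac{2K}\eta,\qquad\mu_j^*=C_2\Big(\sqrt{\frac qp}\,\|a_j\|+\frac{(1-p)q}p\|a_j\|_\infty\Big).$$

**Theorem 4.5.** *Assume (A) with $r<1/2$, or (R) with $r<1$. Fix a set $S$ with*
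$$\kappa(S)\le c_2\,p\Delta^2/q,\tag{4.3}$$
*and weights $\mu_j\ge0$ with $\mu_j\ge\mu_j^*$ for $j\notin S$. Suppose that $f$ admits a vector $\zeta$ such that*
$$\zeta_j\in\mu_j\,\partial|\cdot|(\langle f,a_j\rangle)\ \ (j\in S),\qquad|\zeta_j|\le\frac{\mu_j}2\ \ (j\notin S),\qquad\|\mathcal A^*\zeta\|_\infty\le\frac\Delta2 .\tag{4.4}$$
*Then, with probability at least $1-\eta$, $J$ has a minimizer, and every minimizer satisfies*
$$\|\hat f-f\|_1\le\frac8\Delta\sum_{j\notin S}\mu_j|\langle f,a_j\rangle| .$$
*In particular, $\hat f=f$ if $\mathcal Af$ is supported on $S$. In (A), a single event serves all such $f$ and all impulse values.*

**Proof:** We first bound the data term from below:
$$\ell(f(x)+t,g(x))-\ell(f(x),g(x))\ge\varphi_x(t).$$
In (A), take $\varphi_x(t)=|t|$ outside $\mathcal N$, and $\varphi_x(t)=-|t|$ on $\mathcal N$. In (R), take
$$\varphi_x(t)=\begin{cases}(1-r)|t|-r\Psi(f(x))\,t,&x\notin\mathcal N,\\ \big((1-r)\operatorname{sgn}(f(x)-g(x))-r\Psi(g(x))\big)\,t,&x\in\mathcal N.\end{cases}$$
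These functions are independent, $1$-Lipschitz and positively homogeneous. Since $\int\Psi\,d\nu=0$, we have $\mathbb E\varphi_x(t)=\Delta|t|$ in both models.

Define
$$Y(h)=\frac1p\sum_{x\in\Lambda}\varphi_x(h(x)),\qquad\|h\|_S=\frac\Delta4\|h\|_1+\frac12\sum_{j\notin S}\mu_j|\langle h,a_j\rangle| ,$$
and let $Z$ be the supremum of $\big|Y(h)-\Delta\|h\|_1\big|$ over $\|h\|_S\le1$. We show that $Z\le1$ with probability at least $1-\eta$.

Let $\omega(x)=\epsilon_x1_\Lambda(x)/p$, with independent uniform signs $\epsilon_x$. Symmetrization and the contraction principle [20, Theorem 4.12] each cost a factor $2$, and give
$$\|Z\|_{L^q}\le4\,\Big\|\sup_{\|h\|_S\le1}|\langle\omega,h\rangle|\Big\|_{L^q}.$$
Put $G=\sum_{j\in S}a_ja_j^*$. By tightness,
$$\langle\omega,h\rangle=\langle G\omega,h\rangle+\sum_{j\notin S}\langle\omega,a_j\rangle\langle h,a_j\rangle .$$
Hence the last supremum is at most the largest of the variables
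$$\frac4\Delta|(G\omega)(x)|\quad(x\in\Omega),\qquad\frac2{\mu_j}|\langle\omega,a_j\rangle|\quad(j\notin S).\tag{4.5}$$

Bernstein's inequality for $p\le1/2$, and Khintchine's inequality for $p>1/2$, give
$$\|\langle\omega,v\rangle\|_{L^q}\le C\Big(\sqrt{\frac qp}\,\|v\|+\frac{(1-p)q}p\|v\|_\infty\Big).$$
Now $0\preceq G\preceq I$, and the diagonal entries of $G$ are at most $\kappa(S)$. So each row $v$ of $G$ has $\|v\|^2\le\kappa(S)$ and $\|v\|_\infty\le\kappa(S)$. For small $c_2$ and large $C_2$, each variable in (4.5) therefore has $L^q$ norm at most $1/(4e^2)$. There are at most $2K\le e^q$ of them, so $\|Z\|_{L^q}\le1/e$. Markov's inequality gives $\mathbb P(Z>1)\le e^{-q}\le\eta$.

Assume that $Z\le1$, and put $T=\sum_{j\notin S}\mu_j|\langle f,a_j\rangle|$. On passing from $f$ to $f+h$, the data term increases by at least $\Delta\|h\|_1-\|h\|_S$. By (4.4), the penalty increases by at least
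$$\langle\mathcal A^*\zeta,h\rangle+\frac12\sum_{j\notin S}\mu_j|\langle h,a_j\rangle|-2T .$$
Adding the two bounds gives $J(f+h)-J(f)\ge\frac\Delta4\|h\|_1-2T$. Thus $J$ is coercive, and the error bound follows. In (A), $Z$ depends on the random input only through $\mathcal N$ and $\Lambda$. □

For $p=1$, condition (4.4) is necessary apart from its constants. Indeed, if $f$ minimizes $J$, then $0\in\partial J(f)$ gives (4.4) with $\mu_j$ and $1$ in place of $\mu_j/2$ and $\Delta/2$.

### 4.3 A Role of the Signs

**Corollary 4.6.** *Assume either noise model of Theorem 4.5. Let $\mu=\mu^*$, and let $\mathcal Af$ have a fixed support $S$. Then $\hat f=f$ with probability at least $1-2\eta$ in each of the following cases.*

1. *$|S|\le c_3\Delta\sqrt{p/(\gamma q)}$.*
2. *$\mathcal A$ is an orthonormal basis, $\kappa(S)\le c_3\,p\Delta^2/q^2$, and the signs of $\mathcal Af$ on $S$ are independent and uniform.*

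**Proof:** We may assume that $S\ne\emptyset$. Both hypotheses imply (4.3); in the first case, use $\kappa(S)\le|S|^2\gamma$. For $j\in S$ we then have $\|a_j\|_\infty^2\le\kappa(S)\le p/q$, so $\mu_j\le2C_2\sqrt{q/p}$.

Take $\zeta=\mu\operatorname{sgn}(\mathcal Af)$. In the first case, $\|\mathcal A^*\zeta\|_\infty\le2C_2|S|\sqrt{\gamma q/p}$. In the second, Hoeffding's inequality gives $\|\mathcal A^*\zeta\|_\infty\le2C_2q\sqrt{2\kappa(S)/p}$, except with probability $2Ne^{-q}=\eta$. Both bounds are at most $\Delta/2$ for small $c_3$. □

The second case needs no bound on the entries of $\mathcal A$ outside $S$. When $\gamma=O(1/N)$, it allows $|S|$ of order $p\Delta^2N/q^2$. The first case allows all signs, but stops at the square root of a comparable quantity.

## 5 Lower Bounds for Impulse Noise Detection

For arbitrary signs, both of our polynomial-time guarantees stop near $s=\sqrt N$. This section shows that a large class of tests stops there too. We take $p=1$ and model (R), with any fixed $r\in(0,1)$.

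A method that recovers all sparse images can tell a nonzero sparse image from $f=0$. For a test statistic $\phi$ and two laws $\mathbb P_0,\mathbb P_1$ of the input, define the *advantage*
$$\operatorname{Adv}(\phi)=\frac{|\mathbb E_1\phi-\mathbb E_0\phi|}{\sqrt{\operatorname{Var}_0\phi}} .$$
If it tends to zero, the change in the mean of $\phi$ is negligible compared with its fluctuations, and $\phi$ does not separate the laws.

### 5.1 A Random Basis

Let $\nu$ be uniform on $[0,1]$, fix $\varepsilon\in(0,1/4)$, and let $N$ be a large power of two. Let $s$ be the largest power of two not exceeding $N^{1/2+\varepsilon}$, so that $\sqrt N\le s\le N^{3/4}$. Put $b=N/s$ and $M=\lfloor N^{1/2-\varepsilon/10}\rfloor$.

Define a random unit vector $\xi$ with $s$ nonzero entries as follows. Divide the coordinates into $s/2$ groups of $b$ pairs. Independently in each group, choose one pair uniformly, and place there a uniformly directed vector of length $\sqrt{2/s}$.

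- Under $\mathbb P_0$, $\mathcal A$ is a Haar-distributed orthogonal matrix and $f=0$.
- Under $\mathbb P_1$, $f$ is supported on a uniform random set $V$ of $M$ pixels, with independent values uniform on $[1/2,1]$. The vector $\xi$ is independent of $f$. With $F=f/\|f\|$, the matrix $\mathcal A$ is Haar-distributed conditionally on $\mathcal AF=\xi$.

In both cases $f$ is $s$-sparse, and the noise is independent of $(\mathcal A,f)$.

We use three facts about spherical harmonics on the unit sphere of $\mathbb R^N$, see [2]. Let $H_k$ be the space of degree $k$, let $d_k$ be its dimension, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. First, $d_kP_k(\langle y,y'\rangle)$ is the reproducing kernel of $H_k$ for the uniform probability measure. The other two facts are
$$\sum_{k\ge0}d_kP_k(u)t^k=\frac{1-t^2}{(1-2tu+t^2)^{N/2}},\qquad P_k(u)=\mathbb E\big(u+i\sqrt{1-u^2}\,X\big)^k,\tag{5.1}$$
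where $0\le t<1$ and $X$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Since $\|X\|_{L^k}\le\sqrt{k/(N-1)}$,
$$|P_k(u)|\le\Big(|u|+\sqrt{k/(N-1)}\Big)^k.\tag{5.2}$$

**Lemma 5.1.** *For unit vectors $F,\xi$, let $Z_{F,\xi}(\mathcal A)=\sum_{k\le D}d_kP_k(\langle\mathcal AF,\xi\rangle)$. If $\mathcal A$ is Haar-distributed and $\psi$ is a polynomial of degree at most $D$, then*
$$\mathbb E[\psi(\mathcal A)\mid\mathcal AF=\xi]=\mathbb E[\psi Z_{F,\xi}],\qquad\mathbb E[Z_{F,\xi}Z_{F',\xi'}]=\sum_{k\le D}d_kP_k(\langle F,F'\rangle)P_k(\langle\xi,\xi'\rangle).$$

**Proof:** Over $\mathbb C$, the space $H_k$ is spanned by the functions $Y(y)=\langle y,v+iv'\rangle^k$ with $v,v'$ orthonormal. Multiply $\mathcal A$ on the left by a rotation in the plane of $v,v'$. As functions of the angle, $\psi(\mathcal A)$ has frequencies at most $D$, and $Y(\mathcal AF)$ has the single frequency $k$. Thus $\mathbb E[\psi(\mathcal A)Y(\mathcal AF)]=0$ for $k>D$. The conditional expectation is continuous in $\xi$, so it belongs to $H_0\oplus\dots\oplus H_D$. The first identity is then the reproducing property.

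For $Y\in H_k$, the Funk–Hecke formula gives $\mathbb E[Y(\mathcal AF')\mid\mathcal AF]=P_k(\langle F,F'\rangle)Y(\mathcal AF)$. The second identity follows from this, orthogonality, and the reproducing property. □

**Lemma 5.2.** *Let $\xi,\xi'$ be independent copies of the random vector above, and put $m_k=d_k\,\mathbb EP_k(\langle\xi,\xi'\rangle)$. Then $m_k\ge0$. For large $N$ and $t=(Nb^2)^{-1/4}$, we have $\sum_km_kt^k\le e^{13}$.*

**Proof:** The kernels are positive semidefinite, so $m_k\ge0$. The inner product has the law of
$$u=\frac2s\sum_{i=1}^{s/2}\chi_i\cos\vartheta_i,$$
where all the variables are independent, $\chi_i$ is Bernoulli with mean $1/b$, and $\vartheta_i$ is a uniform angle. In particular, $u^2\le\frac2s\sum\chi_i$.

Put $t'=t/(1+t^2)$, so that $1-2tu+t^2=(1+t^2)(1-2t'u)$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, we get
$$-\frac N2\log(1-2tu+t^2)\le-\frac{Nt^2}2+\frac{Nt^4}4+\sum_i\chi_i\big(2bt'\cos\vartheta_i+4bt^2\big).$$
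We have $bt\le1$ and $4bt^2\le1$. Hence
$$\mathbb Ee^{2bt'\cos\vartheta_i+4bt^2}\le(1+b^2t^2+b^4t^4)(1+8bt^2)\le1+b^2t^2+b^4t^4+24bt^2 .$$
By (5.1) and independence,
$$\log\sum_km_kt^k\le-\frac{Nt^2}2+\frac{Nt^4}4+\frac s{2b}\big(b^2t^2+b^4t^4+24bt^2\big).$$
Since $sb=N$, the two terms of size $Nt^2/2$ cancel. What remains is at most $\frac14+\frac12+12s^2N^{-3/2}\le13$. □

**Theorem 5.3.** *Under both $\mathbb P_0$ and $\mathbb P_1$, we have $\gamma\le7\log N/N$ with probability $1-o(1)$. Let $\phi(\mathcal A,g)$ be a polynomial of degree at most $N^{\varepsilon/3}$ in the entries of $\mathcal A$, whose coefficients are arbitrary bounded measurable functions of $g$. Then, for large $N$,*
$$\operatorname{Adv}(\phi)\le C_{r,\varepsilon}\,N^{-\varepsilon/30}.$$

**Proof:** Under $\mathbb P_1$, $\mathcal A=\xi F^*+U$, where $U$ is a Haar-distributed isometry from $F^\perp$ to $\xi^\perp$, extended by zero. The entries of $\xi F^*$ are $O((sM)^{-1/2})=o(N^{-1/2})$. Each entry of $U$ exceeds $y$ in modulus with probability at most $2e^{-(N-1)y^2/2}$. A union bound with $y^2=6\log N/(N-1)$ proves the bound on $\gamma$. The same tail estimate applies to the entries of $\mathcal A$ under $\mathbb P_0$.

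Given $V$, the law of $g$ under $\mathbb P_1$ has the density $R_V(g)=\prod_{x\in V}\pi(g(x))$ with respect to its law under $\mathbb P_0$. Here $\pi$ equals $0$ at $0$, $1$ on $(0,1/2)$, and $(2-r)/r$ on $[1/2,1]$. Hence, with $n=|V\cap V'|$,
$$\mathbb E_0[R_VR_{V'}]\le(2/r)^n.\tag{5.3}$$

Let $D=\lfloor N^{\varepsilon/3}\rfloor$, and define
$$W(\mathcal A,g)=\mathbb E_V\Big[R_V(g)\ \mathbb E_{f,\xi}\big[Z_{F,\xi}(\mathcal A)\mid V,g\big]\Big].$$
In the inner expectation, $\mathcal A$ is fixed, $f$ has its conditional law under $\mathbb P_1$, and $\xi$ is independent of $f$. Lemma 5.1 gives $\mathbb E_1\phi=\mathbb E_0[\phi W]$ and $\mathbb E_0W=1$. Therefore
$$\operatorname{Adv}(\phi)^2\le\mathbb E_0W^2-1 .$$

Expand $W^2$ using copies $(V,f,\xi)$ and $(V',f',\xi')$ that are independent given $g$. Whatever the values of $f$ and $f'$, we have $0\le\langle F,F'\rangle\le4n/M$. Since $M^2\le N-1$, (5.2) gives, for $1\le k\le D$,
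$$|P_k(\langle F,F'\rangle)|\le\Big(\frac{4(n+k)}M\Big)^k\le e^n\Big(\frac{4D}M\Big)^k .$$
Apply Lemma 5.1 and average over $\xi,\xi'$ first. Together with (5.3), this yields
$$\mathbb E_0W^2\le\mathbb E(2/r)^n+\mathbb E(2e/r)^n\sum_{k=1}^Dm_k\Big(\frac{4D}M\Big)^k.\tag{5.4}$$

For fixed $z\ge1$, the overlap of two independent uniform $M$-sets satisfies
$$\mathbb Ez^n\le\sum_i\binom Mi\Big(\frac MN\Big)^i(z-1)^i\le e^{(z-1)M^2/N}=1+O(N^{-\varepsilon/5}).$$
Also $1/t=O(N^{1/2-\varepsilon/2})$, so $4D/(Mt)=O(N^{-\varepsilon/15})$. By Lemma 5.2, the sum in (5.4) is at most $4e^{13}D/(Mt)$ for large $N$. Thus $\mathbb E_0W^2-1=O(N^{-\varepsilon/15})$. □

Since the dependence on $g$ is unrestricted, the theorem covers any detector that looks only at the data, such as a median-type filter, followed by any test of the stated degree in the basis.

These instances are nevertheless solvable. If $\mathcal N$ is known, $\ell_1$ minimization recovers $f$ in polynomial time [15, Chapter 12]. If it is unknown and $r<1/3$, Theorem 4.4 applies with $D=O(N^{2\varepsilon}\log^5N)$.

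### 5.2 The Walsh Basis

A weaker bound holds for an explicit basis. Let $\Omega=\mathbb F_2^n$, let $\mathcal A$ be the Walsh basis, and let $\nu$ be uniform on the 256 grey levels $\{0,1/255,\dots,1\}$. The indicator of an affine subspace $V$ is $s$-sparse with $s=N/|V|$.

**Proposition 5.4.** *Fix $\varepsilon>0$. Let $f=0$ under $\mathbb P_0$. Under $\mathbb P_1$, let $f=1_V$ for a uniform affine subspace of a given size $|V|\le N^{1/2-\varepsilon}$. If $\phi(g)$ is a sum of functions each depending on at most $D=c_r\varepsilon\log N$ pixels, then $\operatorname{Adv}(\phi)=O(N^{-\varepsilon/2})$.*

**Proof:** Let $\pi$ be the likelihood ratio of a pixel in $V$, and put $\chi=\mathbb E_0(\pi-1)^2$, which depends only on $r$. The likelihood ratio of $g$ has the orthogonal expansion $\sum_T\mathbb P(T\subset V)\prod_{x\in T}(\pi(g(x))-1)$. Hence
$$\operatorname{Adv}(\phi)^2\le\sum_{1\le|T|\le D}\chi^{|T|}\,\mathbb P(T\subset V)^2 .$$
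If an affine basis of $T$ has $k$ points, then $\mathbb P(T\subset V)\le(|V|/N)^k$. There are at most $N^k$ such affine spans, each with at most $2^k$ points. Within one span, the weights $\chi^{|T|}$ sum to at most $(1+2^k\chi)^D\le(2+2\chi)^{kD}$. Therefore
$$\operatorname{Adv}(\phi)^2\le\sum_{k\ge1}\big(N^{-2\varepsilon}(2+2\chi)^D\big)^k .$$
It remains to take $c_r=1/\log(2+2\chi)$. □

## 6 Conclusion

For frames of polynomial size with small entries and $r<1/3$, unknown impulse locations cost at most logarithmic factors in sparsity. A two-phase iteration achieves this with a convergence factor independent of the image size. At sparsity $N^{1/2+\varepsilon}$, its detector uses combinations of about $N^{2\varepsilon}$ frame elements, while on a random basis all tests of degree $N^{\varepsilon/3}$ fail. Under the local sparsity and sign conditions, a linear program suffices in any tight frame.

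The lower bounds concern low-degree tests and do not rule out every polynomial-time algorithm. It remains open to close the gap between $\varepsilon/3$ and $2\varepsilon$, and to extend Theorem 4.4 to all $r<1/2$. We have not optimized the constants or tested the algorithms numerically.

## References

[1] B. Adcock, C. Boyer, and S. Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. arXiv:1806.03789.

[2] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[3] K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. In *NIPS*, 2015.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

[6] E. Candès and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Trans. Inform. Theory*, 52, 2006.

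[7] J.-F. Cai, R. Chan, L. Shen, and Z. Shen. Convergence analysis of tight framelet approach for missing data recovery. *Adv. Comput. Math.*, 31, 2009.

[8] J.-F. Cai, J. K. Choi, and J. Yang. Approximation theory of wavelet frame based image restoration. arXiv:2208.10416.

[9] R. Chan, C. Hu, and M. Nikolova. An iterative procedure for removing random-valued impulse noise. *IEEE Signal Process. Lett.*, 11, 2004.

[10] S. Chen, F. Koehler, A. Moitra, and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. In *FOCS*, 2021.

[11] X. Chen and A. De. Reconstruction under outliers for Fourier-sparse functions. In *SODA*, 2020.

[12] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 61, 2015.

[13] Y. Ding, D. Kunisky, A. Wein, and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory*, 67, 2021.

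[14] B. Dong, H. Ji, J. Li, Z. Shen, and Y. Xu. Wavelet frame based blind image inpainting. *Appl. Comput. Harmon. Anal.*, 32, 2012.

[15] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[17] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

[18] P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inform. Theory*, 60, 2014.

[19] D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

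[21] X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constr. Approx.*, 37, 2013.

[22] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NIPS*, 2013.

[23] N. Nguyen and T. Tran. Exact recoverability from dense corrupted observations via $\ell_1$-minimization. *IEEE Trans. Inform. Theory*, 59, 2013.

[24] M. Nikolova. A variational approach to remove outliers and impulse noise. *J. Math. Imaging Vision*, 20, 2004.

[25] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.
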